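# Protein Threading with a Fixed Contact Potential: The Exact Approximation Threshold and the Gap of the Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Li and Xu found that their linear program for protein threading is very tight in practice, and proposed looking to the scoring function for further insight. In this paper we determine how accurately each contact potential can be optimized in the worst case. The model has a fixed amino acid alphabet, arbitrary contact graphs, and arbitrary singleton and gap scores. For a fixed potential $P$, let $\gamma(P)$ be the largest increase in its expected value when two correlated amino acids are made independent. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm whose error is at most $\gamma(P)+\varepsilon$ per contact. Guaranteeing any constant below $\gamma(P)$ is NP-hard. For the maximization version with nonnegative scores and a strictly positive contact matrix, we likewise find the exact threshold ratio. We also determine the worst-case additive gap of the linear program, and show that it is at most $3\gamma(P)$ per contact. Thus, unless $\mathsf P=\mathsf{NP}$, no polynomial-time method improves on its worst-case error by more than a factor of three. For the hydrophobic-polar potential, our algorithm improves on it by a factor arbitrarily close to two.

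**Keywords:** Protein Threading, Contact Potential, Approximation Threshold, Linear Program, Portals

## 1 Introduction and Previous Work

Protein threading predicts the fold of a sequence by aligning it to known structures, called templates. If the score of an alignment consists of singleton and gap terms, dynamic programming finds the optimum. Scores for pairs of residues in contact make the problem NP-hard [Lathrop, 1994]. Akutsu and Miyano [Akutsu & Miyano, 1999] proved, among other hardness results, that it is MAX SNP-hard, and gave a constant-factor approximation for planar contact graphs. Approximation schemes have recently been excluded for a related alignment model [Kanazawa *et al.*, 2026].

Exact methods nevertheless perform well [Lathrop & Smith, 1996, Xu *et al.*, 2003, Andonov *et al.*, 2004]. Xu, Li and Xu [Xu *et al.*, 2004] reported that the linear program of RAPTOR has an integral optimum on about 99 percent of real instances. They concluded that further cutting planes are unnecessary, and suggested a closer study of the scoring function. Their work raises two questions. Which property of a contact potential controls the difficulty of threading? How much better than this linear program can any efficient method be? We answer both for worst-case additive error.

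We use their model. A sequence of length $n$ is written over a fixed alphabet $\Sigma$. A template has cores $c_1,\dots,c_M$ of lengths $len_1,\dots,len_M$, and $m\ge1$ contacts. Each contact joins two residues, its *ends*, in different cores. Contacts inside a core are included in its singleton score. The set $D[i]\subseteq\{1,\dots,n-len_i+1\}$ lists the permitted starting positions of $c_i$.

**Definition 1.** *An alignment is a tuple $A=(l_1,\dots,l_M)$ with $l_i\in D[i]$ and $l_i+len_i\le l_{i+1}$. Its score, which is to be minimized, is*
$$E_P(A)=\sum_i F_i(l_i)+\sum_i G_i(l_i,l_{i+1})+\sum_e P_e(a_e,b_e).$$
*Here $F_i$ and $G_i$ are tables of singleton and gap scores, $P_e$ is a $\Sigma\times\Sigma$ matrix, and $a_e,b_e$ are the letters that $A$ places at the earlier and later ends of contact $e$.*

All data are rational, and we assume that an alignment exists. An instance has *potential* $P$ if $P_e=P$ for all $e$. It is *plain* if all cores have length one, all $D[i]$ are unrestricted, all singleton and gap scores vanish, and no residue is in two contacts.

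The linear program has a variable $x_{i,l}\ge0$ for each $l\in D[i]$. For two cores that are adjacent or in contact, it has a variable $y_{(i,l)(j,l')}\ge0$ for each compatible pair of positions. The constraints are
$$\sum_l x_{i,l}=1,\qquad \sum_{l'}y_{(i,l)(j,l')}=x_{i,l},\qquad \sum_l y_{(i,l)(j,l')}=x_{j,l'}. \tag{1}$$
Singleton scores are charged to $x$, and gap and contact scores to $y$.

For a probability distribution $\pi$ on $\Sigma^2$, let $P(\pi)$ be the expectation of $P$, and let $\pi^\times$ be the product of the two marginals of $\pi$.

**Definition 2.** *A matrix $Q$ covers $P$ if $P(\pi^\times)\le Q(\pi)$ for every $\pi$. We put*
$$\gamma(P)=\max_\pi\,\bigl[P(\pi^\times)-P(\pi)\bigr].$$

Thus $\gamma(P)$ is the least constant $\gamma$ such that $P+\gamma$ covers $P$. It is an additive version of the correlation gap [Agrawal *et al.*, 2010].

Our main result classifies, for fixed $P$ and $Q$, all guarantees of the form
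$$E_P(A)\le\min_{A'}E_Q(A')+\varepsilon m. \tag{2}$$
If $Q$ covers $P$, then (2) is achievable in polynomial time for every fixed $\varepsilon>0$ (Theorem 1). Otherwise it is NP-hard for some $\varepsilon>0$, even on plain instances (Theorem 2). Additive and multiplicative thresholds follow. We know of no earlier work that determines either threshold for a potential with NP-hard threading. Contact graphs are arbitrary throughout, and we do not claim that the hard templates are compact three-dimensional folds.

The main difficulty is in the algorithm. Cores cannot be placed independently, because the order constraints and gap scores tie them together. A known remedy is to condition on the states at a hierarchy of separators [Gupta *et al.*, 2013]. The closest earlier work is that of Lee, Nagarajan and Shen [Lee *et al.*, 2016], extended in [Koutecký *et al.*, 2018]. They use this remedy to obtain the independent-rounding ratio $1/2$ for max-cut over the solutions of a dynamic program. Their running time is polynomial for a constant number of states, and quasi-polynomial for polynomially many states, which is the case in threading. Related recursions have the same cost [Chekuri & Pál, 2005], or trade it against accuracy [Bamas *et al.*, 2025].

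We remove this cost for dynamic programs along a path, with an additive loss of $\varepsilon m$. The new step shows that a good path can either be rerouted through one of a few *portals*, or be confined to a much smaller set of states. Along a branch of the recursion, only $O(\log N)$ bits then have to be guessed, where $N$ is the instance size. Shifted dissections and portals come from geometric approximation [Arora, 1998], but our portals are computed from the scores. We also use online gradient ascent [Zinkevich, 2003]. The hardness proof composes Label Cover with random functions, in the manner of [Feige, 1998].

Section 2 gives the algorithm and the matching hardness result. Section 3 derives the thresholds and compares them with the linear program. Section 4 concludes.

## 2 Theoretical Analysis

In Sections 2.1–2.4, each contact has its own matrices $P_e,Q_e$ with entries in $[-1,1]$, and $Q_e$ covers $P_e$. We subtract 1 from every entry and then halve all scores. Covering is preserved, errors are halved, and from now on
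$$-1\le P_e,\,Q_e\le0.$$
Fix an integer $k\ge8$. Logarithms have base two.

### 2.1 Alignments as Paths

List the $2m$ contact ends in template order, repeating a residue once for each of its contacts. Form a layered graph that starts with a single source and has one further layer for each end. The vertices of this layer are the permitted positions of the core containing the end.

Join two positions in consecutive layers if the intervening cores can be placed between them. If both layers concern the same core, join only equal positions. The cost of an arc is the least total of the singleton and gap scores after the earlier core, up to and including the later core. It is found by dynamic programming. The first and last arcs also account for placing the cores before the first end and after the last end. Each arc carries the letter that its head places at the corresponding contact end.

Every alignment gives a path with the same letters, whose cost is at most its singleton and gap score. Every path through all layers gives an alignment with the same letters, whose singleton and gap score equals the cost. It therefore suffices to work with paths.

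The arcs between two consecutive layers form a *step*. A contact is now a pair of steps, and no step belongs to two contacts. We may insert dummy steps that copy a layer at cost zero.

**Definition 3.** *Suppose the steps are $0,\dots,k^H-1$. Divide them recursively into $k$ equal intervals. The resulting intervals are blocks, and a block of height $h$ has $k^h$ steps. A block is outer if it is the first or last child of its parent, and inner otherwise. The body $J^\circ$ of a block $J$ of positive height is the union of its inner children. A contact is owned by the smallest block containing both its steps, and $w(J)$ is the number of contacts owned by $J$.*

**Lemma 1.** *In polynomial time we can pad the graph to $k^H<2mk^6$ steps and delete at most $17m/k$ contacts so that the following holds. The owner of every remaining contact is an inner block of height at least three, and the two ends lie in the bodies of two different inner children of the owner.*

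*Proof.* Let $H$ be least with $k^{H-3}\ge2mk^2$. Then $k^H<2mk^6$. Choose $\rho$ uniformly from $\{0,\dots,k^{H-1}-1\}$, and put the ends at steps $\rho+k^2r$ for $0\le r<2m$.

Consider a contact whose ends are at distance in $[k^{h-1},k^h)$. We have $3\le h\le H-3$. Its owner has height at least $h$, and has height greater than $h+1$ with probability at most $1/k$. For either end and each of the heights $h-2,\dots,h+1$, the block of that height containing the end is outer with probability $2/k$. If none of these nine events occurs, the contact has the required property. Their probabilities sum to at most $17/k$. We try every $\rho$ and take the best. ∎

Until the proof of Theorem 1, "contact" means a remaining contact.

Let $J$ be an outer block. For $t\in J$, let $\lambda_J(t)$ be the sum of $w(J')$ over all blocks with $t\in J'\subseteq J$. Let $\bar\lambda_J$ be its average over $t\in J$. A contact owned $d$ levels below $J$ contributes $k^{-d}$ to $\bar\lambda_J$. Outer blocks own no contacts, so
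$$\sum_{J\text{ outer}}\bar\lambda_J\le\frac{m}{k-1}. \tag{3}$$
If $J$ has positive height, its *light* steps form the set $\Lambda_J=\{t\in J^\circ:\lambda_J(t)\le2\bar\lambda_J\}$. Markov's inequality gives
$$|\Lambda_J|\ge(1/2-2/k)|J|\ge|J|/4. \tag{4}$$

### 2.2 Pricing a Contact

We will replace a contact by separate prices on the letters at its two ends. The next lemma shows that a constant number of attempts suffices. Put $R=16|\Sigma|k^2$.

**Lemma 2.** *Let $Q$ cover $P$, with entries in $[-1,0]$. There is a polynomial-time rule that, in each round $r=1,\dots,R$, announces $\alpha^r,\beta^r:\Sigma\to[-1,1]$ and then receives an arbitrary pair $(a^r,b^r)$, such that*
$$\alpha^r(a)+\beta^r(b)\le Q(a,b)\quad\text{for all }r,a,b, \tag{5}$$
$$\frac1{R^2}\sum_{r,r'}P(a^r,b^{r'})\le\frac1R\sum_r\bigl(\alpha^r(a^r)+\beta^r(b^r)\bigr)+\frac1k. \tag{6}$$

*Proof.* Let $K$ be the polytope of vectors $\theta=(\alpha,\beta)\in[-1,1]^{2|\Sigma|}$ with $\alpha(a)+\beta(b)\le Q(a,b)$ for all $a,b$. Let $g^r$ be the zero-one vector with $g^r\cdot\theta=\alpha(a^r)+\beta(b^r)$. Start with $\theta^1=(-1,\dots,-1)$, and let $\theta^{r+1}$ be the Euclidean projection of $\theta^r+\eta g^r$ onto $K$, where $\eta=1/(2k)$. The dimension and $R$ are constants, so this can be computed exactly in polynomial time.

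For every $\theta\in K$,
$$\|\theta^{r+1}-\theta\|^2\le\|\theta^r-\theta\|^2-2\eta\,g^r\cdot(\theta-\theta^r)+2\eta^2.$$
Summing over $r$ gives
$$\frac1R\sum_r g^r\cdot(\theta-\theta^r)\le\frac{8|\Sigma|}{2\eta R}+\eta=\frac1k. \tag{7}$$

Let $\mu,\nu$ be the empirical distributions of the $a^r$ and of the $b^r$. Every $\pi$ with these marginals has $Q(\pi)\ge P(\mu\otimes\nu)$. By duality for the transportation problem, there are real $\alpha,\beta$ with $\alpha(a)+\beta(b)\le Q(a,b)$ and $\alpha\cdot\mu+\beta\cdot\nu\ge P(\mu\otimes\nu)$.

Shift them by opposite constants so that $\max\beta=0$. Replace $\alpha(a)$ by $\min_b(Q(a,b)-\beta(b))\in[-1,0]$, and then $\beta(b)$ by $\min_a(Q(a,b)-\alpha(a))\in[-1,1]$. These replacements preserve feasibility and decrease no coordinate. The resulting vector lies in $K$, and substituting it in (7) proves (6). ∎

### 2.3 The Portal Algorithm

Let $f$ assign costs to arcs. A path *across* an interval $S$ uses exactly the steps in $S$. Its *energy* is
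$$E(q)=f(q)+\sum_{e\subseteq S}P_e(q),$$
where $P_e(q)$ is evaluated at the letters of $q$. We write $q|S'$ for the part of $q$ across a subinterval $S'$.

**Definition 4.** *Given a collection of paths, called shortcuts, a route is a sequence of arcs and shortcuts joined end to end. Its length is the sum of their energies. The distance $d(u,v)$ is the least length of a route from $u$ to $v$, or $\infty$ if there is none. For a path $p$ from $z$ to $z'$, put*
$$d(p)=d(z,z'),\qquad d(p;v)=d(z,v)+d(v,z').$$

Distances are found by shortest path computations in an acyclic graph. They satisfy the triangle inequality and do not increase when shortcuts are added. Since $P_e\le0$, the path traced by a route has energy at most the length of the route.

**Definition 5.** *A portal code for a block $J$ is a set of endpoints of arcs of $J$, called portals, with nonnegative integer lengths $\ell_J(v)$ such that $\sum_v2^{-\ell_J(v)}\le1$.*

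Let $N$ be the total number of vertices and arcs in the padded graph, and set
$$\tau=\frac1{16k^8(\lceil\log N\rceil+H)},\qquad B=\frac{k^2}{\tau}.$$

The procedure $\mathrm{Solve}(I,f,L,\sigma)$ takes a block $I$, arc costs $f$, a nonempty set $L_t$ of *live* arcs in each step $t\in I$, and an integer $\sigma\ge0$ that counts the bits guessed so far. A path is live if all its arcs are. Routes are not restricted to live arcs. The procedure returns shortcuts lying within $I$. If $\sigma\le B$, it also returns a portal code for every outer block contained in $I$, including $I$ itself if it is outer.

**Base cases.** If $\sigma>B$, return nothing. Otherwise, if $I=\{t\}$, return no shortcuts. If this block is outer, its portals are the heads of the live arcs, each with length $\lceil\log|L_t|\rceil$.

In all other cases, let $I_1,\dots,I_k$ be the children of $I$ and proceed as follows.

**Stage 1.** Call $\mathrm{Solve}(I_j,f,L,\sigma)$ for every child, and keep the returned shortcuts and portal codes. Let $d_0$ be the distance given by these shortcuts. Stages 2 and 3 use the portal codes from this stage.

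**Stage 2 (if $I$ owns a contact).** For $2\le j\le k-1$, let $X_j,Y_j,Z_j$ be the first child, body and last child of $I_j$. Consider every choice of portals $u_j$ of $X_j$ and $v_j$ of $Z_j$ such that each $v_j$ is reachable from $u_j$. Put
$$s=\sum_j\bigl(\ell_{X_j}(u_j)+\ell_{Z_j}(v_j)\bigr).$$
For this choice, start a copy of the rule of Lemma 2 for each contact $e$ owned by $I$. In each round $r=1,\dots,R$, do the following.

1. Obtain $f^r$ from $f$ by adding, for each such $e$, the price $\alpha_e^r(a)$ to arcs with letter $a$ in its earlier step, and $\beta_e^r(b)$ to arcs with letter $b$ in its later step.
2. Call $\mathrm{Solve}(I_j,f^r,L,\sigma+s)$ for $2\le j\le k-1$.
3. Using the costs $f^r$, the shortcuts just returned and those of Stage 1, find a shortest route from $u_j$ to $v_j$. Let $q_j^r$ be the path it traces.
4. Give the rule for $e$ the letters $(a_e^r,b_e^r)$ that these paths place at its ends. They are defined because $q_j^r$ crosses all of $Y_j$.

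Now take any vertices $z,z'$ in the first and last layers of $I^\circ$, and any rounds $r_2,\dots,r_{k-1}$. Join
$$z,\ q_2^{r_2},\ \dots,\ q_{k-1}^{r_{k-1}},\ z'$$
by shortest routes for $d_0$, if these exist. Add every resulting path to the output as a shortcut.

**Stage 3 (if $I$ is outer).** Write $X=I_1$, $Z=I_k$ and $\Lambda=\Lambda_I$. Give each live arc in a step $t\in\Lambda$ the weight $1/(|\Lambda||L_t|)$. These weights sum to one. For every portal $u$ of $X$ and $v$ of $Z$, put
$$s=\ell_X(u)+\ell_Z(v),\qquad g=\lfloor s/(2k)\rfloor,$$
and do the following.

1. Sort the weighted arcs $x$ by increasing *detour* $d_0(u,x^-)+f(x)+d_0(x^+,v)$, where $x^-$ and $x^+$ are the tail and head. Break ties arbitrarily.
2. Let $T_{uv}$ be the shortest initial segment of weight at least $2^{-g}$. Let $T'_{uv}$ be this segment without its last arc.
3. Put $L'_t=L_t\cap T'_{uv}$ for $t\in\Lambda$, and $L'_t=L_t$ otherwise. If no $L'_t$ is empty, call $\mathrm{Solve}(I_j,f,L',\sigma+s)$ for $2\le j\le k-1$, and add the returned shortcuts to the output.

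Finally, build the portal code of $I$. Give every portal $u$ of $X$ the length $\ell_X(u)+1$. For each value of $s$ that occurs, choose at most $(s+1)2^g$ arcs that meet all sets $T_{uv}$ with this value, and give their heads the length $\lceil s/k\rceil+2k$. A vertex that receives several lengths keeps the least.

**Lemma 3.** *The arcs in the last part of Stage 3 can be chosen greedily, and the result is a portal code.*

*Proof.* The sum of $2^{-s}$ over all pairs $(u,v)$ is at most one, so at most $2^s$ pairs have a given value $s$. Each of their sets has weight at least $2^{-g}$. By averaging, some arc meets at least a $2^{-g}$ fraction of the sets not yet met. After $(s+1)2^g$ greedy choices, at most $2^se^{-(s+1)}<1$ sets remain.

Since $1-2^{-1/(2k)}\ge1/(4k)$,
$$\sum_v2^{-\ell_I(v)}\le\frac12+2^{-2k}\sum_{s\ge0}(s+1)2^{-s/(2k)}\le\frac12+16k^2\,2^{-2k}\le1.\qquad∎$$

### 2.4 Accuracy and Running Time

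For an outer block $J$, put $\xi(J)=2\bar\lambda_J+3k\tau|J|$. In a call with parameters $f,L,\sigma$, define the *target* of a path $p$ across an interval $S$ by
$$U(p)=f(p)+\sum_{e\subseteq S}\Bigl(Q_e(p)+\frac1k\Bigr)+\sum_{t\in S}\Bigl(8k\tau\log|L_t|+\frac\sigma B\Bigr)+\sum_{\substack{J\subseteq S\\ J\text{ outer}}}\xi(J).$$
Guessing bits raises the target, and discarding live arcs lowers it. If $p$ is cut into consecutive pieces $p_i$, then
$$\sum_iU(p_i)=U(p)-\sum_e\Bigl(Q_e(p)+\frac1k\Bigr)-\sum_J\xi(J), \tag{8}$$
where $e$ and $J$ range over the contacts and outer blocks that lie in $S$ but in no single piece.

We prove that every call has the following two properties, where $d$ is the distance given by its output.

**(A)** For every block $J\subseteq I$ and every live path $p$ across $J$ or across its body, $d(p)\le U(p)$.

**(B)** If $\sigma\le B$, then for every outer block $J\subseteq I$ and every live path $p$ across $J$, some portal $v$ of $J$ satisfies
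$$d(p;v)+\tau|J|\,\ell_J(v)\le U(p).$$

Property (B) says that a route through a portal beats the target by enough to pay for guessing that portal. Stage 2 spends this surplus, and Stage 3 provides it.

In the next two lemmas, $\sigma\le B$, the block $I$ has positive height, and all calls on smaller blocks satisfy (A) and (B). In particular, both properties hold with $d_0$ for all proper sub-blocks of $I$.

**Lemma 4.** *If $I$ owns a contact, then $d(p)\le U(p)$ for every live path $p$ across $I^\circ$.*

*Proof.* Apply (B) to $p|X_j$ and $p|Z_j$ to obtain portals $u_j$ and $v_j$. Each $v_j$ is reachable from $u_j$, so Stage 2 considers this choice. Let $z,z'$ be the endpoints of $p$, and $y_j,y'_j$ those of $p|Y_j$. Put
$$\Gamma=d_0(z,u_2)+\sum_{j=2}^{k-2}d_0(v_j,u_{j+1})+d_0(v_{k-1},z'),\qquad 
\Gamma'=\sum_{j=2}^{k-1}\bigl(d_0(u_j,y_j)+d_0(y'_j,v_j)\bigr).$$
We have $\tau|X_j|=\tau|Z_j|=|I|/B$. The triangle inequality and (B) therefore give
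$$\Gamma+\Gamma'\le\sum_j\bigl(U(p|X_j)+U(p|Z_j)\bigr)-\frac{s|I|}B. \tag{9}$$

Below, $e$ ranges over the contacts owned by $I$. In round $r$, one can travel from $u_j$ to $v_j$ through $y_j$ and $y'_j$. The first and last parts use only steps of $X_j$ and $Z_j$, where $f^r=f$. The middle part is bounded by (A) for the call on $I_j$ in this round. The target in that call differs from $U$ by the prices and by $s/B$ per step. By (5), the prices on $p$ total at most $\sum_eQ_e(p)$. With $E$ computed from $f$, we obtain
$$\sum_jE(q_j^r)+\sum_e\bigl(\alpha_e^r(a_e^r)+\beta_e^r(b_e^r)\bigr)\le\Gamma'+\sum_jU(p|Y_j)+\sum_eQ_e(p)+\frac{s|I|}B. \tag{10}$$

By Lemma 1, the partition of $I^\circ$ into the $X_j,Y_j,Z_j$ cuts exactly the contacts owned by $I$. Adding (9) and (10), and using (8), gives
$$\Gamma+\sum_jE(q_j^r)+\sum_e\Bigl(\alpha_e^r(a_e^r)+\beta_e^r(b_e^r)+\frac1k\Bigr)\le U(p). \tag{11}$$

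Choose $r_2,\dots,r_{k-1}$ independently and uniformly, and consider the corresponding shortcut from $z$ to $z'$. No contact owned by $I$ is counted in $\Gamma$ or in any $E(q_j^r)$. Its ends lie in different children, so they use independent rounds. All other uncounted contacts have nonpositive scores. The expected energy of the shortcut is therefore at most
$$\Gamma+\frac1R\sum_r\sum_jE(q_j^r)+\sum_e\frac1{R^2}\sum_{r,r'}P_e(a_e^r,b_e^{r'}).$$
By (6) and the average of (11) over $r$, this is at most $U(p)$. Hence one of the output shortcuts from $z$ to $z'$ has energy at most $U(p)$. ∎

**Lemma 5.** *If $I$ is outer, then (B) holds for $J=I$.*

*Proof.* Let $p$ be a live path across $I$, from $z$ to $z'$. By (B) for $X$ and $Z$, there are portals $u,v$ with
$$d_0(p|X;u)+d_0(p|Z;v)\le U(p|X)+U(p|Z)-\frac{\tau|I|s}k, \tag{12}$$
where $s=\ell_X(u)+\ell_Z(v)$. Since $I$ owns no contacts, (8) gives
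$$U(p|X)+U(p|I^\circ)+U(p|Z)=U(p)-\xi(I). \tag{13}$$
Take $g$ and $L'$ from Stage 3 for this pair. There are two cases.

*Case 1: $p$ is live for $L'$.* Then the calls with $L'$ were made. The weight of $T'_{uv}$ is the average of $|L'_t|/|L_t|$ over $t\in\Lambda$, and it is less than $2^{-g}$. Concavity of the logarithm and (4) give
$$\sum_{t\in\Lambda}\log\frac{|L'_t|}{|L_t|}\le-g|\Lambda|\le-\frac{g|I|}4.$$
Apply (A) to these calls and sum over the inner children. This yields
$$d(p|I^\circ)\le U(p|I^\circ)-2kg\tau|I|+\frac{s|I|}B.$$
We have $1/B\le\tau/k$ and $2kg\ge s-2k$. Together with (12) and (13), these imply
$$d(p;u)\le U(p)-\xi(I)-\tau|I|(s-2k).$$
The vertex $u$ is a portal of $I$ of length at most $s+1$, and $\xi(I)\ge(2k+1)\tau|I|$. Thus (B) holds with $u$.

*Case 2: for some $t\in\Lambda$, the arc $p_t$ of $p$ is not in $T'_{uv}$.* Then every arc of $T_{uv}$ has detour at most that of $p_t$.

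Cut $I^\circ$ into the single step $t$ and the maximal blocks that avoid $t$. Every contact that is cut has an owner containing $t$. Since $t$ is light, at most $2\bar\lambda_I$ contacts are cut. Let $y,y'$ be the endpoints of $p|I^\circ$. Apply (A) to the blocks avoiding $t$, and note that $f(p_t)\le U(p_t)$. Then (8) and $Q_e\ge-1$ give
$$d_0(y,p_t^-)+f(p_t)+d_0(p_t^+,y')\le U(p|I^\circ)+2\bar\lambda_I.$$

Some arc $x\in T_{uv}$ was chosen for the value $s$, so $x^+$ is a portal of $I$ of length at most $s/k+2k+1$. Comparing the detours of $x$ and $p_t$, and then using (12) and (13), we get
$$\begin{aligned}
d_0(p;x^+)&\le d_0(z,u)+d_0(u,p_t^-)+f(p_t)+d_0(p_t^+,v)+d_0(v,z')\\
&\le d_0(p|X;u)+U(p|I^\circ)+2\bar\lambda_I+d_0(p|Z;v)\\
&\le U(p)-\tau|I|(s/k+3k).
\end{aligned}$$
Thus (B) holds with $x^+$. ∎

**Lemma 6.** *Every call satisfies (A) and (B).*

*Proof.* Suppose first that $\sigma>B$. An interval $S$ contains at most $|S|$ contacts, and $Q_e\ge-1$. Hence $d(p)\le f(p)\le U(p)$, which proves (A). Property (B) is vacuous.

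For $\sigma\le B$, use induction on the height. For a single step, both properties follow from the arc itself, since
$$\tau\lceil\log|L_t|\rceil\le8k\tau\log|L_t|+3k\tau.$$
For a larger block, Stage 1 handles all proper sub-blocks. Property (A) for $I^\circ$ follows from Lemma 4 if $I$ owns a contact. Otherwise it follows by summing over the inner children and using (8). Cutting $I$ into $I_1,I^\circ,I_k$ cuts no contact, so (A) also holds for $I$. Lemma 5 supplies the remaining case of (B). ∎

**Lemma 7.** *For fixed $k$ and $\Sigma$, the call on the root with $\sigma=0$ takes polynomial time.*

*Proof.* Say that a call is active if $\sigma\le B$. Put $C=1+k+kR$. We claim that an active call of height $h$ generates at most $C^h2^{B-\sigma}$ active calls, including itself.

This is clear for $h=0$. At most one of Stages 2 and 3 is executed in a call. In either stage, the sum of $2^{-s}$ over all choices of portals is at most one, and each choice makes at most $kR$ calls. By induction, the number of active calls is at most
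$$1+kC^{h-1}2^{B-\sigma}+kR\,C^{h-1}2^{B-\sigma}\sum 2^{-s}\le C^h2^{B-\sigma}.$$

Both $H$ and $B$ are $O(\log N)$, so there are polynomially many active calls. Each directly makes $N^{O(k)}$ calls and creates $N^{O(k)}$ shortcuts. Inactive calls return at once. Thus all collections of shortcuts have polynomial size, and all sorting, greedy and shortest path computations take polynomial time. A step belongs to at most one contact, so an arc never carries more than one price. All numbers therefore have polynomial length. ∎

We can now state the result for the original scores.

**Theorem 1.** *Fix $\Sigma$ and $\varepsilon>0$. Suppose each contact $e$ is given with matrices $P_e,Q_e$ with entries in $[-1,1]$, and $Q_e$ covers $P_e$. For arbitrary contact graphs, singleton scores and gap scores, a deterministic polynomial-time algorithm finds an alignment $A$ with*
$$E_P(A)\le\min_{A'}E_Q(A')+\varepsilon m.$$

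*Proof.* Take $k=\max(8,\lceil44/\varepsilon\rceil)$, normalize the scores, and apply Lemma 1. Call Solve on the root with the arc costs of Section 2.1, all arcs live, and $\sigma=0$. Output the alignment given by a shortest route from the source to the last layer.

Let $p$ be the path of an alignment minimizing $E_Q$. By (A), the output route has length at most $U(p)$. The outer blocks have total size at most $Hk^H$. By (3), the bound $k^H<2mk^6$ and the choice of $\tau$,
$$U(p)-f(p)-\sum_eQ_e(p)\le\frac mk+8k\tau k^H(\log N+H)+\frac{2m}{k-1}\le\frac{5m}k.$$
Restoring the deleted contacts does not increase the score of the output, and it decreases the $Q$-score of $p$ by at most $17m/k$. The normalized error is thus at most $22m/k$. The original error is at most $44m/k\le\varepsilon m$. ∎

By rescaling, any fixed bound on the entries may replace 1.

### 2.5 Matching Hardness

We now show that the covering condition is necessary. The *profile* of an alignment is the distribution of its letter pair $(a_e,b_e)$ at a uniformly random contact. On a plain instance with potential $P$, an alignment with profile $\pi$ has score $mP(\pi)$.

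A Label Cover instance is a bipartite graph with a map $\phi_{uv}:\mathbb Z_K\to\mathbb Z_K$ on each edge, where $u$ is the left vertex. A labeling $\psi$ satisfies the edge if $\phi_{uv}(\psi(u))=\psi(v)$. We use the following consequence of the PCP and parallel repetition theorems [Arora *et al.*, 1998, Raz, 1998]. For every $\delta>0$ there is a constant $K$ for which it is NP-hard to distinguish these two cases:

- some labeling satisfies all edges;
- every labeling satisfies at most a $\delta$ fraction of the edges.

**Lemma 8.** *Fix a rational distribution $\pi$ on $\Sigma^2$ and $\delta>0$. It is NP-hard to distinguish plain instances in which some alignment has profile $\pi$ from those in which every profile is within total variation distance $2\delta$ of $\pi^\times$.*

*Proof.* Take a Label Cover instance without isolated vertices. Number its vertices $v_1,\dots,v_V$, with the left side first. Put $W=VK$ and $Z=\lceil W/\delta\rceil$. Represent $\pi$ as the uniform distribution on a finite list $\Omega$ of letter pairs, with repeated entries treated as distinct.

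Create one contact for each edge $uv$, each function $h:\mathbb Z_K\to\Omega$, and each $z\in\{1,\dots,Z\}$. One end belongs to $u$ and the other to $v$. Order the $2m$ ends first by vertex and then by $z$, and number them $r=0,\dots,2m-1$.

The template has $2mW$ cores of length one, and end $r$ is core $rW+1$. The sequence has length $2mW+W-1$. Alignments correspond exactly to nondecreasing sequences of offsets $o_i=l_i-i\in\{0,\dots,W-1\}$.

At offset $o$, end $r$ reads position $rW+1+o$. These positions are distinct for distinct pairs $(r,o)$. If the end belongs to the contact $(uv,h,z)$, write at this position

- the first letter of $h(\phi_{uv}(o\bmod K))$, if it is the end at $u$;
- the second letter of $h(o\bmod K)$, if it is the end at $v$.

Fill the other positions arbitrarily. The construction has polynomial size.

Suppose $\psi$ satisfies every edge. Give the ends of $v_i$ the offset $(i-1)K+\psi(v_i)$, and give every other core the offset of the preceding end. The offsets are nondecreasing. The two ends of each contact evaluate $h$ at the same point, so averaging over $h$ gives the profile $\pi$.

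Now suppose every labeling satisfies at most a $\delta$ fraction of the edges, and take any alignment. Its offsets increase at most $W-1$ times. The ends with a given vertex and a given $z$ are consecutive. Hence, for all but at most $W-1\le\delta Z$ values of $z$, each vertex has a single offset on all its ends with that $z$.

For each such $z$, these offsets modulo $K$ form a labeling. On an unsatisfied edge, the two ends evaluate $h$ at different points, so averaging over $h$ gives $\pi^\times$. The profile is therefore a mixture that gives weight at least $1-2\delta$ to $\pi^\times$. ∎

**Theorem 2.** *Fix rational matrices $P$ and $Q$ such that $Q$ does not cover $P$. Unless $\mathsf P=\mathsf{NP}$, there is an $\varepsilon>0$ for which no polynomial-time algorithm guarantees (2), even on plain instances.*

*Proof.* By continuity, there are a rational $\pi$ and a rational $\varepsilon>0$ with $P(\pi^\times)\ge Q(\pi)+3\varepsilon$. Apply Lemma 8 with $\delta$ so small that $2\delta(\max P-\min P)\le\varepsilon$. In the first case, an alignment satisfying (2) has $P$-score at most $m(Q(\pi)+\varepsilon)$. In the second, every alignment has $P$-score at least $m(Q(\pi)+2\varepsilon)$. The algorithm would distinguish the two cases. ∎

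## 3 Thresholds and the Strength of the Linear Program

In this section the potential is fixed and rational, and $\mathrm{OPT}$ denotes the optimal score.

### 3.1 Exact Approximation Thresholds

**Theorem 3.** *Fix a potential $P$. For every fixed $\varepsilon>0$, an alignment with score at most $\mathrm{OPT}+(\gamma(P)+\varepsilon)m$ can be found in polynomial time. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm guarantees $\mathrm{OPT}+\gamma'm$ for a constant $\gamma'<\gamma(P)$, even on plain instances.*

*Proof.* For a rational constant $c$, the matrix $P+c$ covers $P$ exactly when $c\ge\gamma(P)$, and $\min E_{P+c}=\mathrm{OPT}+cm$. Apply Theorem 1 with error $\varepsilon/2$ and $\gamma(P)\le c\le\gamma(P)+\varepsilon/2$. Apply Theorem 2 with $\gamma'\le c<\gamma(P)$. ∎

Threading can also be posed as maximizing a total reward. In this version we assume that singleton and gap rewards are nonnegative, and that contacts are rewarded by a matrix $\Phi$.

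**Theorem 4.** *Fix a rational matrix $\Phi$ with strictly positive entries, and let*
$$\rho(\Phi)=\min_\pi\frac{\Phi(\pi^\times)}{\Phi(\pi)}.$$
*Every fixed approximation ratio below $\rho(\Phi)$ is achievable in polynomial time. Unless $\mathsf P=\mathsf{NP}$, no fixed ratio above $\rho(\Phi)$ is achievable, even on plain instances.*

*Proof.* Negate all rewards. The matrix $-c\Phi$ covers $-\Phi$ exactly when $c\le\rho(\Phi)$. Point masses show that $\rho(\Phi)\le1$. For rational $0<c\le\rho(\Phi)$, Theorem 1 therefore gives reward at least $c\,\mathrm{OPT}-\varepsilon m$. Since $\mathrm{OPT}\ge m\min\Phi$, the first assertion follows.

On plain instances, an algorithm with rational ratio $c>\rho(\Phi)$ would guarantee (2) with $P=-\Phi$, $Q=-c\Phi$ and no additive error. This contradicts Theorem 2. ∎

### 3.2 The Gap of the Linear Program

Define
$$\Delta(P)=\max\{P(\pi)-P(\pi'):\pi\text{ and }\pi'\text{ have the same marginals}\},$$
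$$\chi(P)=\max_{a,a',b,b'}\bigl[P(a,b')+P(a',b)-P(a,b)-P(a',b')\bigr].$$

**Lemma 9.** *Every potential satisfies $\chi/4\le\gamma\le\chi/2$ and $\gamma\le\Delta\le3\gamma$.*

*Proof.* Draw $(a,b)$ and $(a',b')$ independently from $\pi$. The bracket defining $\chi$ lies in $[-\chi,\chi]$ and has expectation $2(P(\pi^\times)-P(\pi))$. Hence $|P(\pi^\times)-P(\pi)|\le\chi/2$. Taking $\pi$ uniform on two pairs that attain $\chi$ gives $\gamma\ge\chi/4$.

Since $\pi^\times$ has the marginals of $\pi$, we have $\gamma\le\Delta$. If $\pi$ and $\pi'$ have the same marginals, then
$$P(\pi)-P(\pi')=\bigl[P(\pi)-P(\pi^\times)\bigr]+\bigl[P(\pi^\times)-P(\pi')\bigr]\le\chi/2+\gamma\le3\gamma.\qquad∎$$

In particular, $\gamma(P)=0$ exactly when $P(a,b)$ is a function of $a$ plus a function of $b$. Contact scores are then singleton scores, and dynamic programming is exact.

**Theorem 5.** *Let $\mathrm{LP}$ be the optimal value of the linear program (1) for an instance with potential $P$. Its solution can be rounded in polynomial time to an alignment with score at most $\mathrm{LP}+\Delta(P)m$. For every $m$, there is an instance with $\mathrm{OPT}-\mathrm{LP}=\Delta(P)m$.*

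*Proof.* The $x$ variables and the $y$ variables of adjacent cores form a unit flow. As in Theorem 3 of [Xu *et al.*, 2004], decompose it into a convex combination of polynomially many alignments. Their average singleton and gap score is that of the linear solution. At each contact, this combination and the $y$ variables define two distributions of letter pairs with the same marginals. The average score is therefore at most $\mathrm{LP}+\Delta m$, and we output the best alignment in the combination.

For equality, let $\pi,\pi'$ attain $\Delta$, and list $\Sigma^2$ as $(a_r,b_r)$ for $r=1,\dots,K$. The sequence consists of $a_1,\dots,a_K$, then $K$ arbitrary letters, then $b_1,\dots,b_K$. Take three cores of length one, with $c_i$ restricted to the $i$th third, and one contact between $c_1$ and $c_3$. The only singleton scores are $F_1(r)=-P(a_r,b_r)$. A gap costs zero if $l_{i+1}=l_i+K$, and costs $\max P-\min P$ otherwise. Thus $\mathrm{OPT}=0$.

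In the linear program, give the $r$th position of each core the mass $\pi(a_r,b_r)$, and couple adjacent cores at equal indices. To couple $c_1$ and $c_3$, draw $(a,b)$ from $\pi'$. Then draw $r$ from $\pi$ conditioned on $a_r=a$, and $r'$ from $\pi$ conditioned on $b_{r'}=b$. Both indices have the required marginals. This solution has value $P(\pi')-P(\pi)=-\Delta$. Concatenating $m$ copies, with zero gap scores between copies, completes the proof. ∎

Lemma 8 also limits cutting planes. Choose a rational $\pi$ that nearly attains $\gamma(P)$, and take $\delta$ small. A lower bound on $\mathrm{OPT}$ with gap at most $\gamma'm$, for a constant $\gamma'<\gamma(P)$, would distinguish the two cases of that lemma. Unless $\mathsf P=\mathsf{NP}$, cuts that leave the relaxation solvable in polynomial time can therefore reduce its worst-case gap by a factor of at most $\Delta(P)/\gamma(P)\le3$ whenever $\gamma(P)>0$.

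As an example, consider
$$P(a,b)=\phi(a)+\phi(b)-h(a)h(b).$$
This form closely approximates the Miyazawa–Jernigan potential [Li *et al.*, 1997]. Put $r=\max h-\min h$. The difference $P(\pi^\times)-P(\pi)$ is the covariance of $h(a)$ and $h(b)$, which lies in $[-r^2/4,r^2/4]$. Both endpoints are attained with marginals that are uniform on two extreme letters. Hence
$$\gamma(P)=r^2/4,\qquad\Delta(P)=r^2/2,$$
however large $\phi$ may be. The hydrophobic-polar potential scores $-1$ for two hydrophobic residues and $0$ otherwise. Its threshold is $1/4$ per contact, while the worst-case gap of the linear program is $1/2$.

## 4 Conclusion

Assuming $\mathsf P\ne\mathsf{NP}$, the number $\gamma(P)$ is the exact threshold for the error per contact of polynomial-time threading with a fixed potential. It is unchanged by adding terms that depend on one residue only, and it is the same for plain instances as for instances with arbitrary singleton and gap scores. The RAPTOR linear program is within a factor of three of this threshold for every potential, although it does not always attain it.

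These are worst-case statements, and they do not explain the observed 99 percent rate of exact integrality. The exponent in our running time is of order $\varepsilon^{-10}$, so the algorithm is not practical as it stands. It remains open whether a small linear program attains $\gamma(P)$, and how the threshold changes for compact three-dimensional templates.
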